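# How Much Emphasis Does $n$-step TD Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The NETD trace of Jiang et al. (2021) stabilizes off-policy $n$-step temporal difference (TD) learning by adding emphasis to updates that would otherwise have weight one. We determine how much of this emphasis can be removed. Throughout, policies are fixed, importance ratios are unclipped, and an update is *safe* if its expectation is stable for all linear features. With discounts at most $\gamma$, the fraction of NETD's added emphasis that is needed in the worst case is $(1-\sqrt{1-\gamma^n})/2$. Over all traces of value at least one, the optimal worst-case mean added emphasis is $\gamma^n/4$ times that of NETD. We then consider problems on which plain TD is safe at other bootstrap lengths. We find the exact worst-case instability at length $n$: its logarithm is the least Jensen–Shannon cost of a random tiling of $[0,n]$ by those lengths. This is a sharp extension of Berger's power inequality for the numerical radius, and it determines the necessary fraction of emphasis within a factor of four. For two safe lengths $a,b$ that do not divide $n$, the fraction is $\Theta(\gamma^n/(r+1))$, where $r$ is the number of ways to write $n$ as a non-negative integer combination of $a$ and $b$.

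---

TD learning with function approximation can diverge when the data come from a policy other than the one being evaluated. Emphatic methods prevent this by weighting each update with a scalar trace (Sutton et al., 2016). Jiang et al. (2021) brought these methods to the $n$-step targets of deep reinforcement learning, and found that the size of the trace matters. Their larger trace, WETD, diverged on Atari even when damped or interpolated with a constant. Their smaller trace, NETD, improved on a strong baseline.

This raises the question of how small a stabilizing trace can be. Known results are sufficient conditions. Hallak et al. (2016) showed that the discount in the one-step trace can be lowered to just above $\gamma^2$. Zhang & Whiteson (2022) and Guan et al. (2022) truncate or restart the trace after sufficiently many steps. Carvalho et al. (2023) and Lim & Lee (2025) give lengths $n$, depending on the features and the state distribution, beyond which no emphasis is needed. Lim & Lee also show that for a fixed feature, increasing $n$ can destroy stability. None of these works gives a lower bound on the emphasis needed by an arbitrary trace.

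We give such lower bounds, together with traces that match them. Sec. 1 fixes the setting. Sec. 2.1 finds the exact stability threshold for interpolated and damped NETD, and Sec. 2.2 shows that this family has the least worst-case mean among all traces. Sec. 2.3 contains our main result, an exact formula for what stability at some bootstrap lengths implies at another. Sec. 2.4 turns the formula into bounds on emphasis. Sec. 3 constructs the hard problems.

## 1. Background

A *problem* consists of a finite MDP, a target policy $\pi$, a behavior policy $\mu$ that covers $\pi$, and discounts $\gamma(s)\in[0,\gamma]$, where $0<\gamma<1$. A zero discount ends an episode. The behavior chain is irreducible and aperiodic, with stationary distribution $d$. We write $\rho_t$ for the importance ratio and $\gamma_t\doteq\gamma(S_t)$, and we set
$$Q(s,s')\doteq P_\pi(s,s')\gamma(s'),\qquad \Gamma\doteq\gamma^n .$$
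For a vector $m\ge0$, let $\langle u,v\rangle_m\doteq\sum_s m(s)u(s)v(s)$ and $\|v\|_m^2\doteq\langle v,v\rangle_m$.

### 1.1. $n$-step TD

With linear features $\phi_t$ and TD errors $\delta_i$, the weighted $n$-step update in the fixed scheme is
$$\theta_{t+1}=\theta_t+\alpha M_t\sum_{i=t}^{t+n-1}\Big(\prod_{k=t}^{i-1}\gamma_{k+1}\rho_k\Big)\rho_i\,\delta_i(\theta_t)\,\phi_t. \tag{1}$$
Plain TD has $M_t=1$. A *trace* is any $M_t\ge1$ that depends on the history up to $S_t$ and for which the weights $m(s)\doteq d(s)\lim_t\mathbb E_\mu[M_t\mid S_t=s]$ exist and are finite. The floor of one fixes the scale, which could otherwise be moved into the step size. We call $M_t-1$ the *added emphasis*.

The expected update has matrix $\Phi^\top\mathrm{diag}(m)(I-Q^n)\Phi$ (Jiang et al., 2021). Define
$$K_m(v)\doteq\|v\|_m^2-\langle v,Q^nv\rangle_m .$$
The trace is **safe** at length $n$ if $K_m(v)>0$ for all $v\neq0$. The expected update is then stable for every full-rank $\Phi$. Conversely, stability with the single feature $v$ requires $K_m(v)>0$.

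### 1.2. Emphatic TD($n$)

The NETD trace is $F_t=X_tF_{t-n}+1$, where $X_t\doteq\prod_{i=1}^n\gamma_{t-i+1}\rho_{t-i}$ and $F_0=\dots=F_{n-1}=1$. Its weights solve $f=d+(Q^n)^\top f$, and it is safe on every problem. For a constant discount, its limiting mean added emphasis is $\Gamma/(1-\Gamma)$.

### 1.3. The numerical radius

We measure the instability of plain TD at length $n$ by
$$w_n\doteq\max_{\|v\|_d=1}\langle v,Q^nv\rangle_d ,$$
so plain TD is safe exactly when $w_n<1$.

The numerical radius of an operator $A$ on a complex Hilbert space is $w(A)\doteq\sup_{\|x\|=1}|\langle Ax,x\rangle|$. Let $D\doteq\mathrm{diag}(d)$ and $T\doteq D^{1/2}QD^{-1/2}$. Since $T$ has non-negative entries, $|\langle T^nx,x\rangle|\le\langle T^n|x|,|x|\rangle$. Hence $w_n=w(T^n)$.

Berger's power inequality states that $w(A^k)\le w(A)^k$ (Berger, 1965; Pearcy, 1966). For commuting operators, $w(AB)\le2w(A)w(B)$ (Holbrook, 1969). The factor 2 cannot be replaced by 1 even for powers of one matrix, by an example of Brown and Shields (see Halmos, 1982). Our proof uses the following theorem.

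**Ando's theorem (1973).** *If $w(A)\le1$, there are a self-adjoint contraction $Z$ and a contraction $C$ with $A=(I-Z)^{1/2}C(I+Z)^{1/2}$.*

In particular, for unit vectors $u,u'$,
$$|\langle Au,u'\rangle|^2\le\big(1+\langle Zu,u\rangle\big)\big(1-\langle Zu',u'\rangle\big). \tag{2}$$

## 2. Minimal Emphatic Methods

### 2.1. Interpolated NETD — INETD

Jiang et al. tried interpolation, and the damping of Hallak et al. (2016), as heuristics for WETD. We apply both to NETD. For $\kappa\in(\Gamma,1]$ and $\eta>0$, define INETD$(\kappa,\eta)$ by
$$F_t=\kappa X_tF_{t-n}+1,\qquad M_t=1+\eta(F_t-1).$$
NETD is INETD$(1,1)$. Taking expectations in the recursion gives
$$m=d+\eta g,\qquad g=\kappa(Q^n)^\top(d+g). \tag{3}$$
Let
$$\eta_0\doteq\tfrac12\Big(1-\sqrt{1-\Gamma/\kappa}\Big),\qquad\text{so that}\quad 4\eta_0(1-\eta_0)=\Gamma/\kappa .$$

**Theorem 1.** *If $\eta>\eta_0$, then INETD$(\kappa,\eta)$ is safe on every problem. If $\eta<\eta_0$, it is unsafe on some problem.*

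*Proof.* The rows of $Q^n$ sum to at most $\Gamma$, so Jensen's inequality gives $(Q^nv)^2\le\Gamma\,Q^n(v^2)$ entrywise. This step is also used by Hallak et al. Summing with weights $d+g$ and using (3),
$$\|Q^nv\|_d^2+\|Q^nv\|_g^2\le(\Gamma/\kappa)\|v\|_g^2=4\eta_0(1-\eta_0)\|v\|_g^2 .$$
Therefore
$$\langle v,Q^nv\rangle_g\le\eta_0\|v\|_g^2+\frac{\|Q^nv\|_g^2}{4\eta_0}\le\|v\|_g^2-\frac{\|Q^nv\|_d^2}{4\eta_0}.$$
Now let $\|v\|_d=1$ and $y\doteq\langle v,Q^nv\rangle_d$. By Cauchy–Schwarz, $y^2\le\|Q^nv\|_d^2$. Since $K_m=K_d+\eta K_g$,
$$K_m(v)\ge1-y+\frac{\eta}{4\eta_0}\,y^2. \tag{4}$$
The right side equals $(1-y/2)^2+(\eta/\eta_0-1)y^2/4$, which is positive when $\eta>\eta_0$. Sec. 3.2 gives an unsafe problem for $\eta<\eta_0$. ∎

Since $\eta_0<1/2$, half of NETD's added emphasis can always be discarded.

### 2.2. The least mean emphasis

Jiang et al. compare traces through their on-policy fixed points. For a constant discount, these are also the limiting means under any behavior policy. By this measure, INETD is optimal in the worst case among all traces.

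**Theorem 2.** *Let $E^*\doteq\Gamma^2/(4(1-\Gamma))$ and $\varepsilon>0$.*

1. *For $\kappa=1/(2-\Gamma)$ and $\eta$ slightly above $\Gamma/2$, INETD$(\kappa,\eta)$ is safe on every problem and has $\lim_t\mathbb E[M_t-1]<E^*+\varepsilon$.*
2. *There is a two-state problem with constant discount $\gamma$ on which every safe trace has $\lim_t\mathbb E[M_t-1]>E^*-\varepsilon$.*

*Proof.* For this $\kappa$ we have $1-\Gamma/\kappa=(1-\Gamma)^2$, so $\eta_0=\Gamma/2$ and Theorem 1 applies. Summing (3) over states gives $\sum_sg(s)\le\kappa\Gamma/(1-\kappa\Gamma)=\Gamma/(2-2\Gamma)$. Multiplying by $\eta$ proves part 1. Part 2 is proved in Sec. 3.1. ∎

| $n$ | mean of NETD | optimal worst-case mean $1+E^*$ | $\eta_0$ at $\kappa=1$ |
|---|---|---|---|
| 1 | 100 | 25.50 | 0.450 |
| 10 | 10.46 | 3.14 | 0.345 |
| 30 | 3.84 | 1.53 | 0.245 |
| 100 | 1.58 | 1.05 | 0.102 |

*Table 1. Values of the formulas above for $\gamma=0.99$.*

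### 2.3. A sharp power inequality

These worst cases allow plain TD to be unsafe at all lengths up to $n$. Suppose instead that we have bounds on $w_a$ for every $a$ in a set $\mathcal L$ of lengths. We determine exactly what follows for $w_n$.

A *tiling* of $[0,n]$ is a sequence $0=t_0<\dots<t_k=n$ whose differences lie in $\mathcal L$. The *tile* $(t,a)$ is the interval $[t,t+a]$. For a probability distribution $p$ on tilings, let $p(t,a)$ be the probability that this tile is used, which is zero if the tile does not fit. Define
$$C(p)\doteq\sum_{a\in\mathcal L}\sum_{t=1}^{n-1}j\big(p(t,a),\,p(t-a,a)\big),$$
where, with $0\log0=0$,
$$j(x,y)\doteq\frac x2\log\frac{2x}{x+y}+\frac y2\log\frac{2y}{x+y}.$$
This is the Jensen–Shannon divergence between the interior points where tiles of each length start and the points where they end. A fixed tiling pays $\log2$ for each change of tile length. A random tiling can pay much less by hiding where the change occurs.

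**Theorem 3.** *Let $\omega_a>0$ for $a\in\mathcal L$, and let*
$$B\doteq\min_p\Big\{C(p)+\sum_{t,a}p(t,a)\log\omega_a\Big\},$$
*with $B=\infty$ if there is no tiling.*

1. *If a bounded Hilbert space operator $T$ satisfies $w(T^a)\le\omega_a$ for all $a\in\mathcal L$, then $w(T^n)\le e^B$. In particular, every problem with $w_a\le\omega_a$ for all $a\in\mathcal L$ has $w_n\le e^B$.*
2. *For every $B'<B$ and $\gamma\in(0,1)$, there is an episodic problem with $n+1$ states such that $w_a<\omega_a$ for all $a\in\mathcal L$ and $w_n>e^{B'}$.*

Part 1 is proved in App. A and part 2 in Sec. 3.3. A tiling with a single tile length gives Berger's inequality. A tiling with one change of length gives Holbrook's bound for powers. To our knowledge, the optimal bound was not previously known.

Write $J(\mathcal L,n)\doteq\min_pC(p)$, again infinite if there is no tiling. By Theorem 3, $e^{J}$ is the supremum of $w_n$ over problems on which plain TD is safe at every length in $\mathcal L$. If some $a\in\mathcal L$ divides $n$, then $J=0$. App. B proves the following estimates for the other cases.

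**Theorem 4.** *Suppose no element of the non-empty set $\mathcal L$ divides $n$. Then $J\ge\min\mathcal L/(2n)$. If moreover $\mathcal L=\{a,b\}$, let $r$ be the number of pairs of non-negative integers $(i,k)$ with $ai+bk=n$. Then $J=\infty$ for $r=0$, $J=\log2$ for $r=1$, and*
$$\frac1{4r}\le J\le\frac{\pi^2}{8r}\qquad\text{for all }r\ge1 .$$

For example, let plain TD be safe at lengths 2 and 3. Then $w_5$ can be arbitrarily close to 2. At $n=601$ we have $r=100$, and the worst case of $w_n$ lies between $1.002$ and $1.013$, whereas Holbrook's bound is still 2.

With a stability margin, this decay makes all long returns safe.

**Corollary 5.** *Let $a,b\ge2$ be coprime, $n\ge ab$ and $\varepsilon>0$. Consider problems with $w_a\le e^{-\varepsilon a}$ and $w_b\le e^{-\varepsilon b}$. If $n>\frac\pi2\sqrt{ab/\varepsilon}$, plain TD is safe at length $n$ on all of them. If $n<\sqrt{ab/(8\varepsilon)}$ and neither $a$ nor $b$ divides $n$, it is unsafe on some of them.*

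*Proof.* Tile lengths sum to $n$, so $B=J-\varepsilon n$. If $a$ or $b$ divides $n$, then $B<0$. Otherwise, $\lfloor n/(ab)\rfloor\le r\le n/(ab)+1$ gives $n/(2ab)\le r\le2n/(ab)$. Hence $ab/(8n)\le J\le\pi^2ab/(4n)$, and both claims follow from Theorem 3. ∎

Holbrook's bound would require $n>(\log2)/\varepsilon$. For fixed $a,b$, the true threshold is of order $\varepsilon^{-1/2}$.

### 2.4. Emphasis given other safe lengths

**Theorem 6.** *Let $J=J(\mathcal L,n)$, and consider the problems on which plain TD is safe at every length in $\mathcal L$.*

1. *If $\eta>\Gamma(1-e^{-2J})$, then INETD$(1,\eta)$ is safe at length $n$ on all of them.*
2. *If $0<\eta<\frac14\Gamma(1-e^{-2J})$, then one of them has a state $s$ at which every trace that is safe at length $n$ satisfies*
$$m(s)-d(s)>\eta\,\big(f(s)-d(s)\big)>0,$$
*where $f$ is the weight vector of NETD.*

*Proof.* For $\kappa=1$ we have $1/(4\eta_0)=(1-\eta_0)/\Gamma\ge1/(2\Gamma)$. So (4) gives $K_m(v)\ge1-y+\eta y^2/(2\Gamma)$, which is positive if $y<1$. Otherwise $1\le y\le e^J$ by Theorem 3, and
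$$2(y-1)\le y^2-1\le y^2(1-e^{-2J})<\eta y^2/\Gamma .$$
This proves part 1. Part 2 is proved in Sec. 3.3. ∎

Let $\eta^*$ be the infimum of the $\eta$ for which INETD$(1,\eta)$ is safe on all these problems. Take $\mathcal L=\{a,b\}$, with neither length dividing $n$. Theorems 4 and 6, together with $x/(1+x)\le1-e^{-x}\le\min(1,x)$, give
$$\frac{\gamma^n}{8(r+1)}\le\eta^*\le\frac{4\gamma^n}{r+1}\qquad\text{for all }r\ge0 .$$
The constants do not depend on $a$, $b$, $n$ or $\gamma$.

## 3. Diagnostic Problems

Each lower bound below uses one explicit feature. The bounds for arbitrary traces therefore hold even if the trace is designed with knowledge of the MDP and the feature.

### 3.1. Two-state MDP

We use the two-state MDP studied by Jiang et al., with constant discount $\gamma$. The actions *left* and *right* lead to states 1 and 2, and the target policy always goes right. Let the behavior policy go right with probability $\xi$, so that $d=(1-\xi,\xi)$.

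*Proof of Theorem 2, part 2.* For $v=(\Gamma/2,1)$ we have $Q^nv=(\Gamma,\Gamma)$, and so
$$K_m(v)=-\tfrac14\Gamma^2m(1)+(1-\Gamma)m(2).$$
Safety forces $m(2)>E^*m(1)$, and $M_t\ge1$ forces $m(1)\ge1-\xi$. Thus $\lim_t\mathbb E[M_t]=m(1)+m(2)>(1+E^*)(1-\xi)$. Taking $\xi$ small completes the proof. ∎

### 3.2. Corridor problems

A *corridor* has states $0,\dots,L$, with $\gamma(0)=0$ and $\gamma(t)=\gamma$ for $t\ge1$. The target policy always takes the action *forward*, which moves from $t$ to $t+1$ modulo $L+1$. Hence $Q^a(t,t+a)=\gamma^a$ for $t+a\le L$, and all other entries of $Q^a$ vanish.

Any positive probability vector $d$ can be made the behavior distribution. Choose $0<\xi<\min_td(t)$, and add an action *jump* that draws the next state from $(d-\xi P_\pi^\top d)/(1-\xi)$. Let the behavior policy move forward with probability $\xi$ and jump otherwise. Its transition matrix is positive and has stationary distribution $d$.

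*Proof of Theorem 1, second claim.* Take a corridor with last state $Nn$. The weights (3) are continuous in $d$, so it suffices to find $v$ with $K_m(v)<0$ in the limit where $d$ is concentrated on state 0. In that limit $m(0)=1$ and $m(kn)=\eta(\kappa\Gamma)^k$ for $1\le k\le N$, and $m$ vanishes elsewhere.

Set $v(0)=1$ and $v(kn)=(2/\Gamma)(2\eta_0/\Gamma)^{k-1}$, with $v=0$ elsewhere. Writing $z\doteq\eta_0/(1-\eta_0)<1$, we obtain
$$K_m(v)=-1+\frac{\eta}{\eta_0(1-\eta_0)}\Big[(1-2\eta_0)\sum_{k=1}^{N-1}z^{k-1}+z^{N-1}\Big].$$
As $N\to\infty$ this tends to $-1+\eta/\eta_0<0$. ∎

### 3.3. Extremal corridors

For a corridor, $T$ is a weighted shift. Weighted shifts are classical extremal examples for powers of an operator of numerical radius one (Crabb, 1971). Here we obtain the weights from the dual of the tiling problem.

Elementary maximization gives
$$j(x,y)=\tfrac12\sup_{|\sigma|<1}\big[x\log(1+\sigma)+y\log(1-\sigma)\big]. \tag{5}$$
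In particular, $j$ is convex and positively homogeneous, and hence subadditive.

*Proof of Theorem 3, part 2.* Lengths above $n$ have $w_a=0$ on the corridor with $L=n$, so we ignore them. Take variables $\sigma_a(t)\in(-1,1)$ for $0<t<n$, and fix $\sigma_a(0)=1$ and $\sigma_a(n)=-1$. Give each tile the finite price
$$\ell(t,a)\doteq\log\omega_a+\tfrac12\log\big(1+\sigma_a(t)\big)+\tfrac12\log\big(1-\sigma_a(t+a)\big).$$
The two endpoints of $[0,n]$ contribute $\log2$ to the total price of any tiling. By (5),
$$\sup_\sigma\sum_{t,a}p(t,a)\ell(t,a)=\log2+C(p)+\sum_{t,a}p(t,a)\log\omega_a .$$

The expected price is linear in $p$, which ranges over a compact simplex. It is continuous and concave in $\sigma$, which ranges over a convex set. The minimax theorem (Sion, 1958) therefore allows us to exchange $\min_p$ and $\sup_\sigma$. So for some $\sigma$, every tiling has price greater than $\log2+B'$. If there is no tiling, any $\sigma$ has this property. The property still holds for the prices $\ell'\doteq\ell-\epsilon$ when $\epsilon>0$ is small.

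For a constant $H$, define $u(0)\doteq0$ and
$$u(t)\doteq\min\Big\{H,\ \min_{a\in\mathcal L,\,a\le t}\big[u(t-a)+\ell'(t-a,a)\big]\Big\},$$
where an empty minimum is infinite. Then $u(t+a)-u(t)\le\ell'(t,a)$ for every tile. Also, $u(n)$ is either the $\ell'$-price of a tiling, or $H$ plus the prices of at most $n$ tiles. So $u(n)>\log2+B'$ when $H$ is large.

Take the corridor with $d(t)\propto\gamma^{2t}e^{-2u(t)}$. It has $T^a(t,t+a)=e^{u(t+a)-u(t)}$. For $a\in\mathcal L$ and real $x$, the AM–GM inequality gives
$$\langle T^ax,x\rangle\le e^{-\epsilon}\omega_a\sum_{t=0}^{n-a}\frac{(1+\sigma_a(t))x_t^2+(1-\sigma_a(t+a))x_{t+a}^2}{2}\le e^{-\epsilon}\omega_a\|x\|^2 .$$
Thus $w_a<\omega_a$. The only non-zero entry of $T^n$ is $T^n(0,n)=e^{u(n)}$, so $w_n=e^{u(n)}/2>e^{B'}$. ∎

*Proof of Theorem 6, part 2.* Use the corridor just constructed, with all $\omega_a=1$. Choose $B'$ so that $\frac14\Gamma(1-w_n^{-2})>\eta$.

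The only non-zero entry of $Q^n$ is $Q^n(0,n)=\Gamma$. Hence
$$f(n)-d(n)=\Gamma d(0),\qquad d(n)=\frac{\Gamma^2d(0)}{4w_n^2}.$$
Let $v(0)=\Gamma/2$ and $v(n)=1$, with $v=0$ elsewhere. Then $K_m(v)=m(n)-\Gamma^2m(0)/4$. A safe trace has $K_m(v)>0$ and $m(0)\ge d(0)$. Therefore
$$m(n)-d(n)>\tfrac14\Gamma^2d(0)(1-w_n^{-2})>\eta\big(f(n)-d(n)\big).\qquad∎$$

## 4. Discussion

In the worst case, NETD's mean added emphasis can be reduced by the factor $4/\gamma^n$ and no further. Interpolation and damping together are enough to approach this limit. When plain TD is safe at other lengths, the worst-case instability at length $n$ is given exactly by a tiling problem, and corridors with $n+1$ states approach it.

Our results concern expected updates with linear features. They give no bound on the variance of the trace or on the quality of the fixed point, and we have not run experiments. The factor of four in Theorem 6 and the corresponding questions for the mixed update scheme are left open.

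# Supplementary Material

## A. Derivation of the Power Inequality

We prove part 1 of Theorem 3, and may assume that a tiling exists.

The objective defining $B$ is continuous and convex in $p$, and it is invariant under the reflection $t\mapsto n-t$. Averaging a minimizer with its reflection gives a minimizer $p$ with
$$p(0,a)=p(n-a,a)\quad\text{for every }a. \tag{6}$$

Fix a unit vector $x$ with $\zeta\doteq|\langle T^nx,x\rangle|>0$. If there is none, $w(T^n)=0$ and we are done. Define unit vectors $u_t\doteq T^tx/\|T^tx\|$ for $0\le t<n$, and set $u_n\doteq x=u_0$.

For a tile $(t,a)$, the quantity $|\langle T^au_t,u_{t+a}\rangle|$ equals $\|T^{t+a}x\|/\|T^tx\|$ if $t+a<n$, and $\zeta/\|T^tx\|$ if $t+a=n$. So the product over any tiling telescopes:
$$\zeta=\prod_{\text{tiles }(t,a)}|\langle T^au_t,u_{t+a}\rangle| . \tag{7}$$

Apply Ando's theorem to $T^a/\omega_a$ to obtain $Z_a$, and set $\sigma_a(t)\doteq\langle Z_au_t,u_t\rangle\in[-1,1]$. Then $\sigma_a(n)=\sigma_a(0)$, and (2) gives
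$$|\langle T^au_t,u_{t+a}\rangle|^2\le\omega_a^2\big(1+\sigma_a(t)\big)\big(1-\sigma_a(t+a)\big).$$
The left side is positive, so both brackets are positive for every tile. Take logarithms in (7) and average over $p$. Omitting terms of probability zero,
$$\log\zeta\le\sum_{t,a}p(t,a)\log\omega_a+\frac12\sum_a\sum_{t=0}^n\Big[p(t,a)\log\big(1+\sigma_a(t)\big)+p(t-a,a)\log\big(1-\sigma_a(t)\big)\Big].$$

By (5), the terms with $0<t<n$ contribute at most $C(p)$. By (6), the terms with $t\in\{0,n\}$ contribute
$$\tfrac12\sum_ap(0,a)\log\big(1-\sigma_a(0)^2\big)\le0 .$$
Hence $\log\zeta\le B$. Taking the supremum over $x$ completes the proof. ∎

## B. The Cost of Tilings

We prove Theorem 4 using the standard bounds
$$\tfrac14(\sqrt x-\sqrt y)^2\le\frac{(x-y)^2}{4(x+y)}\le j(x,y)\le\tfrac12(\sqrt x-\sqrt y)^2 . \tag{8}$$
The first holds because $(\sqrt x+\sqrt y)^2\ge x+y$. For the other two, homogeneity lets us take $x=1+s$ and $y=1-s$. Then
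$$j=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)},\qquad\tfrac12(\sqrt x-\sqrt y)^2=\sum_{k\ge1}\binom{2k}{k}\frac{s^{2k}}{4^k(2k-1)} .$$
The lower bound on $j$ is the first term of its series. The upper bound follows from $\binom{2k}{k}\ge4^k/(2k)$.

### B.1. Arbitrary sets of lengths

Fix $p$ and $a\in\mathcal L$ with $a<n$. Let $N\doteq\lfloor n/a\rfloor$ and $x_k\doteq p(ka,a)$. Since $a\nmid n$, we have $Na<n$ and $x_N=0$. By (8) and Cauchy–Schwarz, the terms of $C(p)$ for length $a$ at $t=a,\dots,Na$ sum to at least
$$\frac14\sum_{k=1}^N(\sqrt{x_k}-\sqrt{x_{k-1}})^2\ge\frac{x_0}{4N}\ge\frac{a\,p(0,a)}{4n}.$$
Since $\sum_ap(0,a)=1$, summing over $a$ gives at least $\min\mathcal L/(4n)$. The reflected terms, at $t\equiv n\pmod a$, are distinct from these and obey the same bound. Thus $J\ge\min\mathcal L/(2n)$.

### B.2. Two lengths: upper bound

If $r=0$, there is no tiling. Otherwise, list the solutions $(i_h,k_h)$, for $h=1,\dots,r$, in increasing order of $i_h$. All $i_h$ and $k_h$ are positive, because neither $a$ nor $b$ divides $n$.

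Tiling $h$ uses $i_h$ tiles of length $a$ followed by $k_h$ tiles of length $b$, and so changes length at $ai_h$. Choose it with probability $\sin^2\vartheta_h-\sin^2\vartheta_{h-1}$, where $\vartheta_h\doteq\pi h/(2r)$.

The two arguments of $j$ in $C(p)$ differ only at the points $t=ai_h$. There they are $(\cos^2\vartheta_h,\cos^2\vartheta_{h-1})$ for length $a$, and $(\sin^2\vartheta_h,\sin^2\vartheta_{h-1})$ for length $b$. By (8),
$$C(p)\le\frac12\sum_{h=1}^r\big[(\cos\vartheta_h-\cos\vartheta_{h-1})^2+(\sin\vartheta_h-\sin\vartheta_{h-1})^2\big]=2r\sin^2\frac\pi{4r}\le\frac{\pi^2}{8r}.$$
For $r=1$, the cost is exactly $j(0,1)+j(1,0)=\log2$.

### B.3. Two lengths: lower bound

Let $r\ge1$. Dividing $a$, $b$ and $n$ by $\gcd(a,b)$ changes neither $J$ nor $r$, so assume that $a$ and $b$ are coprime.

Fix a tiling with $i$ tiles of length $a$ and $k$ tiles of length $b$. Then $b\nmid i$ and $a\nmid k$. All solutions have the form $(i+hb,k-ha)$, so
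$$r=\lfloor i/b\rfloor+\lfloor k/a\rfloor+1 .$$

Modulo $b$, the $h$-th tile of length $a$ starts at $(h-1)a$ and ends at $ha$. Therefore $\lfloor i/b\rfloor+1$ such tiles start at a multiple of $b$, and $\lfloor i/b\rfloor$ end at one. Likewise, $\lfloor k/a\rfloor+1$ tiles of length $b$ start at a multiple of $a$, and $\lfloor k/a\rfloor$ end at one.

In total there are $r+1$ such starts, exactly one of which is at 0. There are $r-1$ such ends, none of which is at $n$. These counts are the same for every tiling. So, with
$$I\doteq\{(t,a):0<t<n,\ b\mid t\}\cup\{(t,b):0<t<n,\ a\mid t\},$$
every distribution $p$ satisfies
$$\sum_{(t,c)\in I}p(t,c)=r,\qquad\sum_{(t,c)\in I}p(t-c,c)=r-1 .$$

By subadditivity, the terms of $C(p)$ indexed by $I$ sum to at least $j(r,r-1)$. The reflected set $\{(n-t,c):(t,c)\in I\}$ obeys the same bound. It is disjoint from $I$, because neither length divides $n$. By (8),
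$$J\ge2j(r,r-1)\ge\frac1{2(2r-1)}\ge\frac1{4r}.$$
For $r=1$, the first inequality gives $J\ge\log2$. This completes the proof of Theorem 4. ∎
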